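\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proofof}[1]{\medskip\noindent\emph{Proof of #1.}\par\smallskip\noindent}
\journal{ }

\begin{document}
\begin{frontmatter}

\title{Optimal distribution-free inference on the $r$-convexity of density level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hybrid estimators of a density level set rely on the largest radius $r_0$ for which the set is $r$-convex. We construct an upper confidence bound for $r_0$ that uses only the sample, the threshold and the confidence level, and that is valid in finite samples for every density on $\R^d$, $d\geq2$. Suppose that the density has H\"older smoothness $p>2$ and a nonvanishing gradient on the contour. Then the bound falls short of $1/r_0$ by $O_P(n^{-4(q-2)/(q(d+10)+2d)})$, where $q=\min\{p,4\}$. This rate is $n^{-4/(3d+20)}$ for $p\geq4$, and it improves to $n^{-2/(d+5)}$ when $r_0$ is the half-width of a bottleneck. No bound with the same guarantee has a better rate at any single density that satisfies the corresponding nondegeneracy condition. The guarantee has a polynomial cost, since the minimax rate for estimating $1/r_0$ is shown to be $(\log n/n)^{(p-2)/(2p+d)}$. Finally, we give one distribution-free test of $r$-convexity, or of convexity, that is asymptotically most powerful against all such densities with $p>d(d+1)/2$: with $n+o(n)$ observations it attains the best power that a distribution-free test tailored to the true density has with $n$.
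\end{abstract}

\begin{keyword}
Density level set \sep $r$-convexity \sep reach \sep one-sided inference \sep power envelope
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\R^d$, $d\geq2$, and let $t>0$. The level set $G(t)=\{f\geq t\}$ shows where the population concentrates, and its components are the clusters of Hartigan (1975). A convex set has only one component and no holes, so a weaker shape condition, due to Perkal (1956), is often imposed instead. Write $B_r(x)$ for the open ball with center $x$ and radius $r$. The $r$-convex hull $C_r(A)$ is the complement of the union of all balls $B_r(x)$ that miss $A$, and $A$ is $r$-convex if $A=C_r(A)$. See Walther (1997) and Cuevas et al.\ (2012) for the role of this condition in set estimation. It becomes stronger as $r$ grows, so the shape of the level set is summarized by
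$$r_0(t)=\sup\{r>0:C_r(G(t))=G(t)\}.$$

Rodr\'iguez-Casal and Saavedra-Nieves (2014, 2019) estimate $r_0(t)$ from a kernel estimator $f_n$. They take the largest $r$ for which the $r$-convex hull of the observations with $f_n\geq t+D_n$ avoids those with $f_n<t-D_n$. Their estimator is eventually at least $r_0(t)$ and is consistent, but these papers give no rate for it. Moreover, the margin $D_n=M(\log n/n)^{p/(d+2p)}$ must dominate the error of $f_n$, so the theory needs the smoothness $p$ and a constant $M$ that depends on $f$. This leaves open the question behind their proposal: how much can be established about $r_0(t)$ from the data alone?

No useful lower confidence bound exists without assumptions. Punching a tiny hole in $G(t)$ changes the distribution arbitrarily little and makes $r_0(t)$ arbitrarily small. Upper bounds do exist, and we determine their best accuracy. We construct a statistic $\hat r_n$ such that
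$$\PP(r_0(t)\leq\hat r_n)\geq1-\alpha\qquad\text{for every density and every }n\geq4.$$
It yields tests of $r$-convexity for all $r$ at once, and a test of convexity. Suppose now that $f$ has four bounded derivatives and a regular contour. Then $r_0(t)$ is determined either by a bottleneck or by a point of maximal concave curvature. The error in $1/r_0(t)$ is at most of order
$$n^{-2/(d+5)}\ \text{ in the first case},\qquad n^{-4/(3d+20)}\ \text{ in the second}.$$
If the bottleneck or the maximum is unique and nondegenerate, no bound with the same coverage has a better rate, even one designed for that particular $f$. We obtain the corresponding result for smoothness between $2$ and $4$. For sufficiently smooth densities we also prove optimality of the power itself: a single test attains the power envelope asymptotically at all of them, degenerate or not.

The second exponent arises as follows. If $1/r=1/r_0(t)-\delta$, then $r$-convexity is violated to a depth $\delta^2$ on a patch of diameter $\delta^{1/2}$. A ball of radius $r$ is close to the contour only along a needle of length $\delta^{1/2}$ and width $\delta$. The patch contains $M=\delta^{-(d-2)/2}$ needles, and each carries information of order $n\delta^{d+9/2}$. One can repair the needles at random, obtaining densities with $r$-convex level sets whose average is exactly $f$. Therefore the evidence grows like $\sqrt M$ and not like $M$, and a quadratic statistic collects it. The total is $n\delta^{(3d+20)/4}$.

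Three lines of earlier work are closest to ours.\smallskip

\noindent\emph{Estimation of the reach.} For a smooth level set, $r_0(t)$ is the reach of Federer (1959). Rates for the reach of a manifold of known smoothness, from points sampled on it, are given by Aamari et al.\ (2019, 2023) and Berenfeld et al.\ (2022). The alternative between bottleneck and curvature is taken from Aamari et al.\ (2019). The relation between a curvature gap and the depth of the violation appears, for smoothness three and four, in Berenfeld et al.\ (2022). Cotsakis (2024) obtains upper bounds on the reach and on $r$-convexity from point clouds.\smallskip

\noindent\emph{Tests for the shape of a support.} Convexity of a support is studied by Delicado et al.\ (2014) and Aaron et al.\ (2017). There, each observation is known to belong to the set. For a level set no such information is available.\smallskip

\noindent\emph{One-sided inference.} Donoho (1988) obtained distribution-free one-sided bounds for functionals such as the number of modes by optimizing over a confidence set. D\"umbgen and Walther (2008) gave optimal multiscale statements of this kind on the line. We follow Donoho's principle, with a confidence ball built by sample splitting as in Robins and van der Vaart (2006). Our lower bounds use the second moment method (Ingster and Suslina, 2003), and the use of a vanishing fraction of the data for a pilot goes back at least to Bickel (1982). To our knowledge, the optimal accuracy of distribution-free inference on $r_0(t)$ has not been determined before.\smallskip

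Section \ref{s:bound} describes the geometry of $r_0(t)$ and defines $\hat r_n$. Section \ref{s:main} states the results and Section \ref{s:ex} gives examples. Section \ref{s:proofs} contains the proofs, and Section \ref{s:app} lists the standard facts that they use. Our procedures are defined by exhaustive optimization, and we make no claim about their computational cost.

\section{Bounding the optimal parameter}\label{s:bound}

Fix $t>0$ and $\alpha\in(0,1)$. A density is an everywhere defined, nonnegative Borel function with integral one, and $P_f$ is its distribution. We write $G=G_f=\{f\geq t\}$, $r_0=r_0(t)$ and $\kappa=1/r_0$, with $\sup\emptyset=0$. By $\infty$-convex we mean closed and convex. Errors are measured on the scale of $\kappa$, so that convex sets are included.

\begin{definition}
For $0<r\leq\infty$, let $\N_r$ be the class of all densities $g$ such that $G_g$ is $r$-convex. A possibly randomized test $\varphi$ of $\N_r$ is distribution-free if $\E_g\varphi\leq\alpha$ for all $g\in\N_r$. The power envelope $\beta_n(f,r)$ is the supremum of $\E_f\varphi$ over such tests based on $n$ observations. A statistic $\tilde r_n$ is a distribution-free bound if $\PP_f(r_0\leq\tilde r_n)\geq1-\alpha$ for every density $f$.
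\end{definition}

If $\tilde r_n$ is such a bound, rejecting when $\tilde r_n<r$ is a distribution-free test of $\N_r$. Assumptions are needed only to discuss accuracy. For $p\geq2$ and $L>0$, let $\F_p=\F_p(L)$ be the class of densities that satisfy the following global version of the assumptions in Walther (1997).

\begin{description}
\item[A.]
\begin{enumerate}
\item The partial derivatives of $f$ of orders $0,\dots,\lceil p\rceil-1$ are bounded by $L$. Those of the last order are H\"older with exponent $p+1-\lceil p\rceil$ and constant $L$.
\item $\{f\geq t-1/L\}\subset B_L(0)$, and $\|\nabla f\|\geq1/L$ on $\{|f-t|\leq1/L\}$.
\end{enumerate}
\end{description}

For $x\in\partial G$, let $\nu(x)=-\nabla f(x)/\|\nabla f(x)\|$ be the outer normal. If $p>2$, the normal curvature in a unit tangent direction $e$ is
$$k(x,e)=-\ip{D\nu(x)e}{e}=e^\top\nabla^2f(x)e/\|\nabla f(x)\|.$$
It is positive where $G$ is concave, and $k^*$ denotes its maximum. When $\kappa>0$, a \emph{neck} is a pair $x,y\in\partial G$ with $y=x+2r_0\nu(x)$. An open ball is \emph{free} if it misses $G$.

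\begin{proposition}\label{p:geo}
Let $f\in\F_p$.
\begin{enumerate}
\item[(a)] For finite $r$, $G$ is $r$-convex if and only if $B_r(x+r\nu(x))$ is free for all $x\in\partial G$. Hence
\begin{equation}\label{e:federer}
\kappa=\sup\left\{\frac{2\ip{y-x}{\nu(x)}_+}{\|y-x\|^2}:x\in\partial G,\ y\in G,\ y\neq x\right\}.
\end{equation}
\item[(b)] Let $p>2$ and $\kappa>0$. If $x\neq y$ are boundary points with $\|y-x-r_0\nu(x)\|=r_0$ and $\max_ek(x,e)<\kappa$, then they form a neck.
\item[(c)] Let $p>2$. Then $k^*\leq\kappa$. If $\kappa>0$, then $k^*=\kappa$ or $G$ has a neck.
\end{enumerate}
\end{proposition}

At a neck, one free ball touches $G$ at both points, so $\nu(y)=-\nu(x)$. The lower bounds concern the nondegenerate forms of the two cases in (c).

\begin{description}
\item[N.] $f\in\F_p$ for some $p>2$, $\kappa>\max\{k^*,0\}$, and there is exactly one neck $\{x_0,y_0\}$. For some $c>0$ and all boundary points $x$ near $x_0$ and $y$ near $y_0$,
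$$\|x-y\|\geq2r_0+c\,(\|x-x_0\|^2+\|y-y_0\|^2).$$
\item[C$_q$.] $f\in\F_q$ with $2<q\leq4$, $\kappa>0$, and there is no neck. For some $c>0$, some $x_0\in\partial G$, some unit vector $e_0$ and all $(x,e)$,
$$k(x,e)\leq\kappa-c\,(\|x-x_0\|^{q-2}+1-\ip{e}{e_0}^2).$$
\end{description}

Condition (C$_4$) says that the curvature determines $r_0$ and has a unique maximum, up to the sign of $e$, which satisfies the usual second order condition.

\subsection{Defining the confidence bound}

Let $n\geq4$ and $m=\lfloor n/2\rfloor$. The first $m$ observations suggest where $r$-convexity fails, and the next $m$ check the suggestion. Fix a kernel as in Proposition \ref{a:kde} with $J=d^2$. For each $s$ in
$$\mathcal S=\{2+i/d:i=0,\dots,2d\},$$
let $f_s$ be the kernel estimator based on $X_1,\dots,X_m$ with bandwidth $m^{-1/(2s+d)}$. Put $\omega_s=m^{-s/(2s+d)}\log m$.

A \emph{cell} is a nonempty union of half-open cubes of the grid of mesh $1/n$ in $[-n,n)^d$. A \emph{design} is a nonempty list $\mathcal A=(A_i)$ of disjoint cells. With $\mu$ denoting Lebesgue measure, associate to $\mathcal A$ and $s$ the quantities
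$$\mathbf v=(\mu(A_i))_i,\qquad\pi=\Big(\int_{A_i}f_s\Big)_i,\qquad D_r=\inf_{g\in\N_r}\big\|(P_g(A_i))_i-\pi\big\|.$$
Thus $D_r$ is the Euclidean distance from the predicted cell probabilities to those that $r$-convexity allows. With $Y_a=(\mathbf 1_{A_i}(X_{m+a}))_i$, let
$$U=\frac1{m(m-1)}\sum_{1\leq a\neq a'\leq m}\ip{Y_a-\pi}{Y_{a'}-\pi}.$$

\begin{definition}\label{d:bound}
Let $\zeta_j=32(2d+1)2^j/\alpha$ for $j\geq1$. A pair $(\mathcal A,r)$ with $1/r\in\{1/n,2/n,\dots,n\}$ is eligible for $(s,j)$ if
$$D_r\geq\omega_s\|\mathbf v\|\qquad\text{and}\qquad mD_r^2\geq\zeta_j(\|\pi\|+D_r).$$
For each $(s,j)$ that has eligible pairs, select one with the smallest $r$, breaking ties in a fixed order. The selected pair is confirmed if $U\leq D_r^2/2$. The bound $\hat r_n$ is the smallest radius of a confirmed pair, and it is infinite if there is none.
\end{definition}

There are finitely many pairs and $D_r$ is continuous in $\pi$, so $\hat r_n$ is measurable. It involves neither $p$ nor $L$.

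\section{Main results}\label{s:main}

\begin{theorem}\label{t:cover}
For every density $f$ on $\R^d$ and every $n\geq4$,
$$\PP_f(r_0\leq\hat r_n)\geq1-\alpha.$$
\end{theorem}

The accuracy of the bound is governed by the exponents
$$b_q=\frac{q(d+10)+2d}{4(q-2)}\quad(2<q\leq4),\qquad b_N=\frac{d+5}2.$$
They satisfy $b_q\geq b_4=(3d+20)/4>b_N$.

\begin{theorem}\label{t:upper}
\begin{enumerate}
\item[(a)] If $f\in\F_2$, then $\PP_f(1/r_0-1/\hat r_n>\delta)\to0$ for each $\delta>0$.
\item[(b)] Let $p>2$ and $q=\min\{p,4\}$. There is $C=C(d,t,p,L)$ such that, for all $f\in\F_p$, $n\geq4$ and $0<\delta\leq1$,
$$\PP_f\left(\frac1{r_0}-\frac1{\hat r_n}>\delta\right)\leq\frac C{\alpha n\delta^{b}}$$
with $b=b_q$. If $G$ has a neck, the same holds with $b=b_N$.
\end{enumerate}
\end{theorem}

The next theorem shows that both exponents are exact. It holds at each fixed density, so it is stronger than a minimax lower bound.

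\begin{theorem}\label{t:lower}
Let $f$ satisfy (C$_q$) and put $b=b_q$, or let $f$ satisfy (N) and put $b=b_N$. There are $C,\delta_0>0$, depending on $f$, such that
$$\beta_n\big(f,(\kappa-\delta)^{-1}\big)\leq\alpha+Cn\delta^b\qquad\text{for all }n\geq1,\ 0<\delta\leq\delta_0.$$
In particular, every distribution-free bound $\tilde r_n$ satisfies
$$\PP_f\left(\frac1{r_0}-\frac1{\tilde r_n}\geq\delta\right)\geq1-\alpha-Cn\delta^b.$$
\end{theorem}

\begin{remark}\label{r:smooth}
Theorem \ref{t:lower} remains true if the level, or the coverage, is required only at infinitely differentiable densities. So smoothness does not help unless a bound on the derivatives is known.
\end{remark}

The envelope $\beta_n(f,r)$ allows a different test for each $f$. In nonparametric problems, one test usually cannot attain the envelope at all alternatives. Here it can, because the relevant observations lie in a very thin layer around the contour, and their joint distribution can be learned from a pilot sample.

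\begin{theorem}\label{t:ump}
For each $n\geq2$ and $0<r\leq\infty$ there is a distribution-free test $\varphi_{n,r}$ of $\N_r$, based on $n+2\lceil n/\log n\rceil$ observations and depending only on $n,r,d,t,\alpha$, with the following property. For all $p>d(d+1)/2$ and all $L$,
$$\limsup_{n\to\infty}\ \sup_{0<r\leq\infty}\ \sup_{f\in\F_p(L)}\big\{\beta_n(f,r)-\E_f\varphi_{n,r}\big\}\leq0.$$
\end{theorem}

No nondegeneracy is required, and in the plane $p>3$ suffices. The last result gives the benchmark when smoothness is known and no coverage is demanded. It parallels the results on the reach of manifolds cited above.

\begin{proposition}\label{p:minimax}
Let $\varepsilon_n=(\log n/n)^{(p-2)/(2p+d)}$. If $p>2$, a kernel plug-in estimator $\tilde\kappa_n$ satisfies $\sup_{\F_p}\PP_f(|\tilde\kappa_n-\kappa|>C\varepsilon_n)\to0$ for some $C$. If $p\geq2$ and $L$ is large enough, then, for some $c>0$,
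$$\liminf_{n\to\infty}\ \inf_{\tilde\kappa_n}\ \sup_{f\in\F_p}\PP_f(|\tilde\kappa_n-\kappa|\geq c\varepsilon_n)\geq\tfrac12.$$
\end{proposition}

For $p>2$ we have $(p-2)/(2p+d)>1/b_q$, so coverage at all densities costs a power of $n$. For $p=2$, no estimator of $\kappa$ is uniformly consistent.

\section{Two examples}\label{s:ex}

After rescaling, each set below is the level set of a density in $\F_p(L)$ for large $L$, where $p$ is the smoothness of its boundary.

\emph{Two clusters.} Let $G$ be the union of two disjoint closed balls. Then $k^*<0$, the closest pair of points is the only neck, and (N) holds. In the plane the optimal rate is $n^{-2/7}$.

\emph{A dented body.} For $u=(u_1,u')\in\R^{d-1}$ put $Q(u)=u_1^2+\|u'\|^2/2$. The Hessian of $-e^{-Q}$ is at most $e^{-Q}\operatorname{diag}(2,1,\dots,1)$, with equality at the origin. Cut this function off smoothly far from the origin. Then subtract a small multiple of $\|u\|^q\chi(u)$, where $\chi$ is a smooth cutoff equal to one near the origin. The result $\phi$ has compact support and H\"older smoothness $q$. It satisfies $\nabla\phi(0)=0$, $\partial_{11}\phi(0)=2$ and
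$$e^\top\nabla^2\phi(u)e\leq2-c\,(\|u\|^{q-2}+\|e'\|^2)$$
for $u$ in its support and unit vectors $e$.

Replace part of a flat face of a smooth convex body by the graph of $\eta\phi$. For small $\eta>0$ there is no neck. Otherwise, letting $\eta\to0$, one point of the convex body would lie on the outer normal ray of another. The normal curvature of the graph is at most $\eta(e^\top\nabla^2\phi\,e)_+$, and it equals $2\eta$ at the origin in the first coordinate direction. Hence (C$_q$) holds. For $q=4$ the example is infinitely differentiable, and in the plane the optimal rate is $n^{-2/13}$. In particular, for large $L$, the exponent $b_q$ in Theorem \ref{t:upper} is sharp for every $p>2$.

\section{Proofs}\label{s:proofs}

The positive constants $c$ and $C$ depend on $d,t,p,L$ and may change from line to line. In the proof of Theorem \ref{t:lower} they also depend on $f$. The facts in Proposition \ref{a:contour}, including the rolling radius $\lambda$, are used throughout. For $z\in\R^d$ we write $z'=(z_2,\dots,z_{d-1})$, which is absent when $d=2$.

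\proofof{Proposition \ref{p:geo}}
(a) Let $G$ be $r$-convex and $x\in\partial G$. Take free balls of radius $r$ containing points that tend to $x$. A limit of these balls is free and has $x$ on its boundary. It misses $B_\lambda(x-\lambda\nu(x))$, so its center is $x+r\nu(x)$. Conversely, any $z\notin G$ equals $x+s\nu(x)$, where $x$ is a nearest point of $G$ and $s>0$. If $s\geq r$, then $B_r(z)$ is free. If $s<r$, then $z\in B_r(x+r\nu(x))$. Formula (\ref{e:federer}) restates the criterion.

(b) Put $o(w)=w+r_0\nu(w)$ for $w\in\partial G$. By (\ref{e:federer}), the function $\|y-o(w)\|^2$ is minimal at $w=x$. The derivative $I+r_0D\nu(x)$ is an automorphism of the tangent space, so $y-o(x)$ is normal to that space. Since $y\neq x$, we get $y=x+2r_0\nu(x)$.

(c) Uniformly in $x\in\partial G$,
$$f(y)-t=-\|\nabla f(x)\|\ip{y-x}{\nu(x)}+\tfrac12(y-x)^\top\nabla^2f(x)(y-x)+o(\|y-x\|^2).$$
Letting $y\to x$ along $\partial G$ gives $k^*\leq\kappa$. Let $\kappa>0$ and take a convergent maximizing sequence $(x_i,y_i)$ in (\ref{e:federer}). If $\|y_i-x_i\|\to0$, the directions of $y_i-x_i$ are asymptotically tangent, and $f(y_i)\geq t$ gives $\kappa\leq k^*$. So, if $k^*<\kappa$, the supremum is attained at two distinct points. Both lie on the boundary of a free ball, hence in $\partial G$, and (b) applies.\hfill$\Box$

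\proofof{Theorem \ref{t:cover}}
The following lemma also serves for the next theorem.

\begin{lemma}\label{l:u}
Condition on $X_1,\dots,X_m$. Let $(\mathcal A,r)$ be selected for $(s,j)$ and put $\theta=(P_f(A_i))_i$. If $\|\theta-\pi\|\geq D_r$, the pair is confirmed with probability at most $32/\zeta_j$. If $\|\theta-\pi\|\leq D_r/2$, it is confirmed with probability at least $1-32/\zeta_j$.
\end{lemma}

\begin{proof}
Put $\Delta=\|\theta-\pi\|$, so that $\E U=\Delta^2$. The covariance matrix $\Sigma$ of $Y_1$ satisfies $0\preceq\Sigma\preceq\operatorname{diag}(\theta)$. Hence
$$\operatorname{Var}U=\frac4m(\theta-\pi)^\top\Sigma(\theta-\pi)+\frac{2\operatorname{tr}\Sigma^2}{m(m-1)}\leq\frac{4\|\theta\|\Delta^2}m+\frac{4\|\theta\|^2}{m^2}.$$
The function $x^2/(\|\pi\|+x)$ increases for $x>0$. In the first case, eligibility therefore gives $\|\theta\|\leq\|\pi\|+\Delta\leq m\Delta^2/\zeta_j$, and $\operatorname{Var}U\leq8\Delta^4/\zeta_j$. Confirmation requires $|U-\E U|\geq\Delta^2/2$. In the second case $\|\theta\|\leq mD_r^2/\zeta_j$, and $\operatorname{Var}U\leq2D_r^4/\zeta_j$. Failure requires $|U-\E U|\geq D_r^2/4$. Chebyshev's inequality gives both claims.
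\end{proof}

If $\hat r_n<r_0$, some selected pair with $r<r_0$ is confirmed. For any selected pair with $r<r_0$ we have $f\in\N_r$, so $\|\theta-\pi\|\geq D_r$. The probability is thus at most $\sum_{s,j}32/\zeta_j=\alpha$.\hfill$\Box$

\proofof{Theorem \ref{t:upper}}
We construct designs for which $D_r$ is large.

\begin{definition}
Sets $A_0,A_1,\dots,A_l$ form an $r$-obstruction if every open ball of radius $r$ that meets $A_0$ contains one of $A_1,\dots,A_l$. An $(r,M,\epsilon,v)$-system for $f$ consists of $M$ such obstructions whose sets are all pairwise disjoint and of measure $v$, with $f\leq t-\epsilon$ on each $A_0$ and $f\geq t+\epsilon$ on the other sets.
\end{definition}

\begin{lemma}\label{l:power}
Let $f\in\F_p$, $s\in\mathcal S$ with $s\leq p$, and $1/n\leq1/r\leq n$. Suppose that $f$ has an $(r,M,\epsilon,v)$-system with at most $l$ sets per obstruction, that each set contains a cell of measure at least $v/2$, and that $4\sqrt l\,\omega_s\leq\epsilon\leq1$. Then, for $n\geq C$,
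$$\PP_f\left(\frac1{\hat r_n}<\frac1r-\frac1n\right)\leq\frac1m+\frac{C\sqrt l}{\alpha n\epsilon^2v\sqrt M}.$$
\end{lemma}

\begin{proof}
Replace each set by its cell. This preserves the obstructions and gives a design $\mathcal A$. By Proposition \ref{a:kde}, $\|f_s-f\|_\infty\leq\omega_s/2$ with probability at least $1-1/m$. We work on this event.

Let $g\in\N_r$ and consider one obstruction. If $A_0\subset G_g$, then $P_g(A_0)\geq t\mu(A_0)$. Otherwise a ball of radius $r$ meets $A_0$ and misses $G_g$, so $P_g(A_i)\leq t\mu(A_i)$ for some $i\geq1$. In both cases one cell has $|P_g(A_i)-\pi_i|\geq\epsilon v/4$. Hence $D_r\geq\epsilon v\sqrt M/4$. The same holds for the smallest grid radius $\bar r\geq r$, because $\N_{\bar r}\subset\N_r$.

Also $\|\mathbf v\|\leq v\sqrt{lM}$ and $\|\pi\|\leq Cv\sqrt{lM}$. So $(\mathcal A,\bar r)$ is eligible for $(s,j)$ whenever $\zeta_j\leq Z$, where $Z=cn\epsilon^2v\sqrt{M/l}$. If $Z<\zeta_1$, the claim is trivial. Otherwise take the largest such $j$. The pair selected for $(s,j)$ has radius at most $\bar r$. Whatever its design, eligibility gives $\|\theta-\pi\|\leq\omega_s\|\mathbf v\|/2\leq D_r/2$ for that pair. By Lemma \ref{l:u}, it is confirmed with probability at least $1-64/Z$.
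\end{proof}

\begin{lemma}\label{l:taylor}
Let $f\in\F_q$, $2<q\leq4$, and $k^*=\kappa>0$. Choose coordinates with $0\in\partial G$, $\nu(0)=e_d$ and $k(0,e_1)=\kappa$. If $x,y\in\partial G$, $\|x\|,\|y\|\leq\ell\leq c$ and $\|y'-x'\|\leq w$, then
$$\big|2\ip{y-x}{\nu(x)}-\kappa\|y-x\|^2\big|\leq C(\ell^q+w^2).$$
\end{lemma}

\begin{proof}
Near the origin, $G=\{(u,z_d):z_d\leq\phi(u)\}$. Subscripts on $\phi$ denote derivatives. Since $e_1$ is a principal direction, $\phi_{11}(0)=\kappa$ and $\phi_{1i}(0)=0$ for $i>1$. Maximality of the curvature gives
$$\phi_{11}(u)\leq\kappa(1+\phi_1^2)(1+\|\nabla\phi\|^2)^{1/2}\leq\kappa+C\|u\|^2.$$
If $q>3$, this forces $\nabla\phi_{11}(0)=0$. So, for every $q\in(2,4]$ and $\|u\|\leq\ell$,
$$|\phi_{11}(u)-\kappa|\leq C\ell^{q-2},\qquad|\phi_{1i}(u)|\leq C\ell^{\min\{q-2,1\}}\leq C\ell^{(q-2)/2}\quad(i>1).$$
Write $x=(u,\phi(u))$ and $y=(\tilde u,\phi(\tilde u))$. By Taylor's formula,
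$$\phi(\tilde u)-\phi(u)-\ip{\nabla\phi(u)}{\tilde u-u}=\tfrac\kappa2(\tilde u_1-u_1)^2+O(\ell^q+\ell^{q/2}w+w^2).$$
The left side equals $\ip{y-x}{\nu(x)}+O(\ell^4)$. Finally, $\|y-x\|^2=(\tilde u_1-u_1)^2+O(w^2+\ell^4)$.
\end{proof}

\begin{lemma}\label{l:system}
Let $f\in\F_q$, $2<q\leq4$, $0<\delta\leq\min\{c,\kappa/2\}$ and $r=(\kappa-\delta)^{-1}$. Then $f$ has an $(r,M,\epsilon,v)$-system with at most $2^{d-1}+3$ sets per obstruction and with
\begin{enumerate}
\item[(i)] $\epsilon\asymp\delta^{q/(q-2)}$ and $\epsilon^2v\sqrt M\geq c\delta^{b_q}$, if $k^*=\kappa$;
\item[(ii)] $\epsilon\asymp\delta$ and $\epsilon^2v\sqrt M\geq c\delta^{b_N}$, if $G$ has a neck.
\end{enumerate}
If $n\epsilon\geq C$, each set contains a cell of measure at least $v/2$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be a small constant. In case (i), use the coordinates of Lemma \ref{l:taylor} and define $\ell$ and $w$ by
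$$\ell^{q-2}=\eta^2\delta,\qquad w^2=\eta\delta\ell^2,$$
so that $\ell^q=\eta w^2$. In case (ii), let the neck be $\{0,2r_0e_d\}$ and put $\ell=w=(\eta\delta)^{1/2}$. In both cases $w\leq\ell$ and $\ell^2\leq\sqrt\eta\,w$.

\emph{Step 1: the sets.} Let $\phi$ describe $\partial G$ near the origin, and write $[R,I]=\{(u,\phi(u)+s):u\in R,\ s\in I\}$. For a point $\xi\in10w\mathbb Z^{d-2}$ and signs $\sigma\in\{-1,1\}^{d-1}$, put
$$R_0=[-\ell,\ell]\times(\xi+[-w,w]^{d-2}),\qquad R_\sigma=R_0+3(\sigma_1\ell,\sigma_2w,\dots,\sigma_{d-1}w).$$
With a large constant $\Lambda$, define
$$A_0=[R_0,[w^2,2w^2]],\quad A_\sigma=[R_\sigma,[-2w^2,-w^2]],\quad A_*=[R_0,[-\Lambda\ell-w^2,-\Lambda\ell]].$$
In case (i), use every $\xi$ with $\|\xi\|_\infty\leq\ell$, so that $M\asymp(\ell/w)^{d-2}$. In case (ii), use only $\xi=0$, and add the set $A_{**}=[R_0,[-2w^2,-w^2]]$ formed in the local coordinates at the other end of the neck.

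The sets are disjoint and have measure $v=2^{d-1}\ell w^d$. The inequalities for $f$ hold with $\epsilon=cw^2$. Therefore $\epsilon^2v\sqrt M\asymp w^{(d+10)/2}\ell^{d/2}$, which is of order $\delta^{b_q}$ in case (i) and $\delta^{b_N}$ in case (ii). The statement about cells holds because $\phi$ is Lipschitz and all side lengths are at least $w^2$.

It remains to check the obstruction property. A ball of radius $r$ containing $z\in A_0$ has center $z+\varrho a$, with $\|a\|=1$ and $0\leq\varrho<r$. The sets $A_\sigma$ and $A_*$ lie in $B_r(z)$. By convexity of the distance in $\varrho$, such a set lies in $B_r(z+\varrho a)$ as soon as it lies in $B_r(z+ra)$, that is, as soon as
\begin{equation}\label{e:inball}
2\ip{z^*-z}{a}>\|z^*-z\|^2/r\qquad\text{for all its points }z^*.
\end{equation}

\emph{Step 2: tilted balls.} Let $x$ be the boundary point vertically below $z$. Write $a=a_0\nu(x)+\tau$ with $\tau_d=0$, so that $\big||a_0|-1\big|\leq\|\tau\|$.

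If $a_0<0$ and $\|\tau\|<1/2$, the last coordinate of $a$ is at most $-1/4$. For $z^*\in A_*$ we then have $\ip{z^*-z}{a}\geq\Lambda\ell/4-C\ell\geq\ell$, and (\ref{e:inball}) holds.

In all other cases $|a_0-1|\leq5\|\tau\|$. Let $\sigma$ consist of the signs of the first $d-1$ coordinates of $\tau$. For $z^*\in A_\sigma$ we have $\ip{z^*-z}{\tau}\geq w\|\tau\|$ and $|\ip{z^*-z}{\nu(x)}|\leq C\ell^2\leq C\sqrt\eta\,w$. So, for small $\eta$,
\begin{equation}\label{e:tilt}
2\ip{z^*-z}{a}\geq2\ip{z^*-z}{\nu(x)}+w\|\tau\|.
\end{equation}

\emph{Step 3: case (i).} Apply Lemma \ref{l:taylor} to $x$ and the boundary point vertically above $z^*$. It gives $2\ip{z^*-z}{\nu(x)}\geq\kappa\|z^*-z\|^2-Cw^2$, with $C$ independent of $\eta$. Since $\|z^*-z\|\geq\ell$, the two sides of (\ref{e:inball}) differ by at least $\delta\ell^2(1-C\eta)>0$.

\emph{Step 4: case (ii).} By (\ref{e:tilt}), inequality (\ref{e:inball}) holds on $A_\sigma$ unless $\|\tau\|\leq Cw$. In that event $\|a-e_d\|\leq Cw$. Here $\lambda\leq r_0\leq L$ and $r\leq2r_0$. The center of the ball therefore has horizontal part $O(w)$ and height $\varrho+O(w^2)$. Its squared distance is at most $\varrho^2+Cw^2$ to every point of $A_\sigma$, and at most $(2r_0-\varrho)^2+Cw^2$ to every point of $A_{**}$. One of these two numbers is at most $r_0^2+C\eta\delta$. This is less than $r^2$ for small $\eta$, because $r-r_0\geq r_0^2\delta$.
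\end{proof}

We now prove (b). We may assume that $\kappa>\delta$ and that $n\delta^b$ exceeds a large constant, since otherwise there is nothing to prove. Apply Lemma \ref{l:system} with $c_0\delta$ in place of $\delta$, where $c_0\leq1/2$ is small. Then $1/r-1/n\geq\kappa-\delta$, and Lemma \ref{l:power} gives the result once $\epsilon\geq C\omega_s$ for some $s\in\mathcal S$ with $s\leq p$. This also ensures $n\epsilon\geq C$.

If $G$ has a neck, take $s=2$. Then $\epsilon\geq cn^{-2/(d+5)}$, while $\omega_2\asymp n^{-2/(d+4)}\log n$. This proves the claim with $b_N$, and hence with $b_q$. If there is no neck, then $k^*=\kappa$. Take the largest $s\in\mathcal S$ with $s\leq q$. Then $s>q-1/d\geq qd/(d+1)$, and
$$\frac{2s+d}s<2+\frac{d+1}q\leq\frac{d+10}4+\frac d{2q}=\frac{(q-2)b_q}q.$$
Since $\epsilon\geq cn^{-q/((q-2)b_q)}$, the ratio $\omega_s/\epsilon$ tends to zero uniformly.

For (a), let $r_0<r_1<r<\infty$ and take $z\in C_{r_1}(G)\setminus G$. No ball $B_r(o)$ with $\|o-z\|\leq r$ is free. This is clear if $\|o-z\|<r$. If $\|o-z\|=r$ and $B_r(o)$ were free, the closed ball of radius $r_1$ internally tangent to it at $z$ would miss $G$. A small translate of its interior would then be free and contain $z$, a contradiction.

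The set $\{f>t\}$ is dense in $G$. By compactness, there are distinct points $z_1,\dots,z_l$ in it and $\eta>0$ such that $\min_i\|o-z_i\|<r-\eta$ whenever $\|o-z\|\leq r+\eta$. For small $\eta$, the balls $B_\eta(z),B_\eta(z_1),\dots,B_\eta(z_l)$ form a system that does not depend on $n$. Apply Lemma \ref{l:power} with $s=2$ and $r$ close to $r_0$.\hfill$\Box$

\proofof{Theorem \ref{t:lower}}
The first lemma writes $f$ as an average of densities in $\N_r$. It uses the fact that removing balls of radius $r$ preserves $r$-convexity.

\begin{lemma}\label{l:mix}
Let $S=C_r(G)$, and let $B^1,\dots,B^M$ be open balls of radius $r$ that cover $S\setminus G$. Suppose that each cap $V_j=S\cap B^j$ has measure at most $v$, that no point lies in more than $N$ caps, and that $|f-t|\leq\epsilon$ on the caps. If $\epsilon\leq c$, then
$$\beta_n(f,r)\leq\alpha+Cn\epsilon^2v\sqrt M,$$
where $c$ and $C$ depend only on $f$, $t$ and $N$.
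\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_M$ be independent fair Bernoulli variables, and put
$$S_\xi=S\setminus\bigcup_{j:\xi_j=1}B^j,\qquad\gamma(z)=\PP(z\in S_\xi),\qquad\Delta_\xi=2^{N+1}\epsilon\,(\mathbf 1_{S_\xi}-\gamma).$$
The function $\Delta_\xi$ has mean zero at each point and vanishes outside $V=\bigcup_jV_j$. On $V$ we have $2^{-N}\leq\gamma\leq1/2$. Let $\psi$ be the uniform density on a fixed ball where $f\geq t+c_0$, with $c_0>0$. For small $\epsilon$ this ball misses $V$, and $\mu(V)\leq2/t$. Put
$$I_\xi=\int\Delta_\xi,\qquad f_\xi=f+\Delta_\xi-I_\xi\psi.$$
Since $|I_\xi|\leq C\epsilon$, the function $f_\xi$ is a density for small $\epsilon$. On $V\cap S_\xi$ we have $f_\xi\geq t-\epsilon+2^N\epsilon\geq t$. On $V\setminus S_\xi$ we have $f_\xi\leq t+\epsilon-2\epsilon<t$. Outside $V$, its level set is $G\setminus V=S_\xi\setminus V$. Thus $\{f_\xi\geq t\}=S_\xi$ and $f_\xi\in\N_r$.

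Let $\bar\xi$ be an independent copy of $\xi$. Then
$$\int\frac{(f_\xi-f)(f_{\bar\xi}-f)}f=\int_V\Delta_\xi W,\qquad W=\frac{\Delta_{\bar\xi}}f+I_{\bar\xi}\int\frac{\psi^2}f,\qquad|W|\leq C\epsilon.$$
Given $\bar\xi$, the variable $n\int_V\Delta_\xi W$ has mean zero, and changing one $\xi_j$ changes it by at most $Cn\epsilon^2v$. By Proposition \ref{a:prob}, the chi-square divergence of the mixture from $P_f^n$ is at most $e^{x^2}-1$, where $x=Cn\epsilon^2v\sqrt M$. Their total variation distance is therefore at most $x$. A distribution-free test rejects with probability at most $\alpha$ under the mixture, and the claim follows.
\end{proof}

To locate the caps, define for $x,y\in\partial G$
$$\Pi_r(x,y)=\|y-x-r\nu(x)\|^2-r^2=\|y-x\|^2-2r\ip{y-x}{\nu(x)}.$$
Under (C$_q$) we use the coordinates of Lemma \ref{l:taylor}, in which $x_0=0$ and $e_0=\pm e_1$. Under (N) we write $\rho(z)$ for the distance from $z$ to $\{x_0,y_0\}$.

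\begin{lemma}\label{l:gap}
Let $0\leq\delta\leq\kappa/2$, $r=(\kappa-\delta)^{-1}$ and $x,y\in\partial G$. Under (C$_q$),
\begin{equation}\label{e:gapC}
\Pi_r(x,y)\geq c\|y'-x'\|^2+\|y-x\|^2\big\{c(\|x\|+\|y\|)^{q-2}-C\delta\big\}.
\end{equation}
Under (N),
\begin{equation}\label{e:gapN}
\Pi_r(x,y)\geq\|y-x\|^2\big\{c(\rho(x)+\rho(y))^2-C\delta\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $|\Pi_r-\Pi_{r_0}|\leq C\delta\|y-x\|^2$, we may take $\delta=0$.

Suppose first that $0<\|y-x\|\leq c_0$, with $c_0$ small. Join $x$ to $y$ by a unit speed minimizing geodesic $\gamma$ of $\partial G$, of length $l\leq2\|y-x\|$. It satisfies $\ddot\gamma=k\nu(\gamma)$, where $k=k(\gamma,\dot\gamma)$. Put $o=x+r_0\nu(x)$ and $u(s)=\|\gamma(s)-o\|^2-r_0^2\geq0$. Then $u(0)=\dot u(0)=0$ and
$$\ddot u=2-2k\ip{o-\gamma}{\nu(\gamma)},\qquad0\leq\ip{o-\gamma}{\nu(\gamma)}\leq(r_0^2+u)^{1/2}\leq r_0+\frac u{2r_0}.$$
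Hence $\ddot u+\kappa^2u\geq2r_0(\kappa-k_+)\geq0$. Integrating against $\kappa^{-1}\sin(\kappa(l-s))\geq(l-s)/2$ gives
\begin{equation}\label{e:ode}
\Pi_{r_0}(x,y)=u(l)\geq r_0\int_0^l(l-s)(\kappa-k_+)\,ds.
\end{equation}

Under (N), $\kappa-k_+\geq c$, which gives (\ref{e:gapN}) for these pairs. Under (C$_q$), $\kappa-k_+\geq c(\|\gamma\|^{q-2}+\|(\dot\gamma)'\|^2)$. The curve is nearly straight, in the sense that $\|\dot\gamma-(y-x)/l\|\leq Cl$.

If $\|x\|\geq2l$, then $\|\gamma\|\geq(\|x\|+\|y\|)/5$ throughout. If $\|x\|<2l$, then $\|x\|+\|y\|\leq5l$, and the times with $\|\gamma\|\leq l/16$ form a set of diameter at most $l/4$. In both cases (\ref{e:ode}) gives
$$u(l)\geq cl^2(\|x\|+\|y\|)^{q-2}\geq cl^4.$$
Next, $\|(\dot\gamma)'\|^2\geq\|y'-x'\|^2/(2l^2)-Cl^2$, so (\ref{e:ode}) also gives $u(l)\geq c\|y'-x'\|^2-Cl^4$. A convex combination of the two bounds gives (\ref{e:gapC}).

Now consider the compact set of pairs with $\|y-x\|\geq c_0$. At a zero of $\Pi_{r_0}$, one free ball of radius $r_0$ is tangent at both points. At least one of the points has all its normal curvatures below $\kappa$, so the pair is a neck by Proposition \ref{p:geo}(b). Under (C$_q$) there are therefore no zeros, and compactness finishes the proof. Under (N) the zeros are $(x_0,y_0)$ and $(y_0,x_0)$, and near them
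$$\|y-x-r_0\nu(x)\|\geq\|y-x\|-r_0\geq r_0+c(\rho(x)^2+\rho(y)^2).$$
Compactness covers the remaining pairs.
\end{proof}

Let $\delta>0$ be small, $r=(\kappa-\delta)^{-1}$ and $S=C_r(G)$. For $x\in\partial G$ and small $h$, put $B(x,h)=B_r(x+(r+h)\nu(x))$. The center of this ball lies in the free ball $B_{r_0}(x+r_0\nu(x))$. So $B(x,h)$ is free as soon as it misses $\partial G$. For $y\in\partial G$,
\begin{equation}\label{e:lift}
\|y-x-(r+h)\nu(x)\|^2-r^2=\Pi_r(x,y)+2h\big(r-\ip{y-x}{\nu(x)}\big)+h^2.
\end{equation}
Each $z\in S\setminus G$ has the form $x+s\nu(x)$ with $x\in\partial G$ and $0<s<r$, and $B(x,0)$ is not free.

\emph{Case (C$_q$).} Put $\ell=\delta^{1/(q-2)}$ and $\epsilon=\ell^q=\delta\ell^2$. By (\ref{e:gapC}), the ball $B(x,0)$ is free if $\|x\|>C_0\ell$. The same inequality gives $\Pi_r\geq-C\epsilon$ everywhere, and $\Pi_r\geq c$ when $\|y-x\|\geq r/2$. By (\ref{e:lift}), $B(x,C_1\epsilon)$ is then free for every $x$, if $C_1$ is large. Hence
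\begin{equation}\label{e:defect}
S\setminus G\subset\{x+s\nu(x):x\in\partial G,\ \|x\|\leq C_0\ell,\ 0<s\leq C_1\epsilon\}.
\end{equation}

Let $x^1,\dots,x^M$ be the boundary points near the origin with first coordinate zero, $(x^j)'\in\sqrt\epsilon\,\mathbb Z^{d-2}$ and $\|(x^j)'\|\leq2C_0\ell$. Then $M\leq C(\ell/\sqrt\epsilon)^{d-2}$. Put $B^j=B(x^j,-\Lambda\epsilon)$, with $\Lambda$ a large constant. For each $x$ in (\ref{e:defect}) there is $j$ with $\|x'-(x^j)'\|\leq\sqrt{d\epsilon}$, and Lemma \ref{l:taylor} gives $\Pi_r(x^j,x)\leq C\epsilon$. By (\ref{e:lift}), $x$ lies in $B^j$ at depth greater than $C_1\epsilon$ if $\Lambda$ is large. So these balls cover $S\setminus G$.

Let $z\in S\cap B^j$. Then $z$ is within $C\epsilon$ of some $y\in\partial G$. For $z\notin G$ this is (\ref{e:defect}). For $z\in G$ it holds because $z$ is within $C\epsilon$ of the free ball $B(x^j,C_1\epsilon)$. It follows that $\Pi_r(x^j,y)\leq C\epsilon$. Inequality (\ref{e:gapC}) gives first $\|y\|\leq C\ell$, and then $\|y'-(x^j)'\|\leq C\sqrt\epsilon$.

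Thus the caps have bounded multiplicity and measure at most $v=C\ell\epsilon^{d/2}$, and $|f-t|\leq C\epsilon$ on them. Lemma \ref{l:mix} applies, and
$$\epsilon^2v\sqrt M\leq C\epsilon^{(d+10)/4}\ell^{d/2}=C\delta^{b_q}.$$

\emph{Case (N).} By (\ref{e:gapN}), $B(x,0)$ is free if $\rho(x)\geq C_0\sqrt\delta$. Let $z=x+s\nu(x)\in S\setminus G$, so that $\rho(x)<C_0\sqrt\delta$. Take $x^*\in\partial G$ near the same end of the neck, with $\rho(x^*)=C_0\sqrt\delta$. The vector $x-x^*+r(\nu(x)-\nu(x^*))$ has norm $O(\sqrt\delta)$, and its component along $\nu(x)$ is $O(\delta)$. Since $z\notin B(x^*,0)$,
$$r^2\leq\|z-x^*-r\nu(x^*)\|^2\leq(r-s)^2+C\delta,$$
and so $s\leq C\delta$. If $x$ is near $x_0$, then $|\Pi_r(x_0,x)|\leq C\delta$, and similarly near $y_0$. By (\ref{e:lift}), the two balls $B(x_0,-\Lambda\delta)$ and $B(y_0,-\Lambda\delta)$ cover $S\setminus G$ for large $\Lambda$.

Let $o$ be the midpoint of the neck. Both balls lie in $B_{r_0+C\delta}(o)$, and $B_{r_0}(o)$ is free. So each point of a cap is within $C\delta$ of a boundary point $y$ with
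$$\Pi_{r_0}(x_0,y)=\Pi_{r_0}(y_0,y)=\|y-o\|^2-r_0^2\leq C\delta.$$
One end of the neck is at distance at least $r_0$ from $y$, so (\ref{e:gapN}) gives $\rho(y)\leq C\sqrt\delta$. Lemma \ref{l:mix} applies with $M=2$, $\epsilon=C\delta$ and $v=C\delta^{(d+1)/2}$, which gives $\epsilon^2v\sqrt M\leq C\delta^{b_N}$.

The last assertion of the theorem follows by considering the test that rejects when $\tilde r_n<r$.\hfill$\Box$

\proofof{Remark \ref{r:smooth}}
For fixed $n$, rejection probabilities are continuous in $L^1$. So it suffices to approximate $f_\xi$ by smooth densities with level set $S_\xi$. This set is compact, and its boundary is null by the Lebesgue density theorem. Let $\chi$ be smooth with values in $[0,1]$, equal to one exactly on $S_\xi$, and supported close to it. Approximate $(f_\xi-t)\mathbf 1_{S_\xi}$ by a smooth $g_1\geq0$ supported in the interior of $S_\xi$. Approximate $f_\xi\mathbf 1_{S_\xi^c}$ by a smooth $g_2$ with values in $[0,t)$ and supported away from the support of $\chi$. Then $t\chi+ag_1+g_2$ is the required density, for some $a$ close to one.\hfill$\Box$

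\proofof{Theorem \ref{t:ump}}
We first show that an $r$-convex set which roughly agrees with $G$ differs from it only in a thin layer, apart from a remote part that can be deleted.

\begin{lemma}\label{l:layer}
Let $f\in\F_2$, $\lambda\leq r\leq\infty$ and $0<\epsilon\leq\lambda/48$. Let $S$ be $r$-convex. Suppose that $S$ meets every open ball of radius $\epsilon$ contained in $G$, and contains no ball $B_\epsilon(x+\epsilon\nu(x))$ with $x\in\partial G$. Put $S^\circ=\{z\in S:d(z,G)\leq20\epsilon\}$. Then $S^\circ$ is $r$-convex, $S^\circ\triangle G$ lies within $20\epsilon$ of $\partial G$, and each point of $S\setminus S^\circ$ is farther than $3r/2$ from $G$.
\end{lemma}

\begin{proof}
Let $r$ be finite. A point outside $S$ lies in an open ball of radius $\epsilon$ that misses $S$. So $z\in S$ whenever $B_{2\epsilon}(z)\subset G$. In particular, $S$ contains $B_{\lambda-2\epsilon}(x-\lambda\nu(x))$ for every $x\in\partial G$.

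Fix $x\in\partial G$. Some ball $B_r(o)$ misses $S$ and meets $B_\epsilon(x+\epsilon\nu(x))$. Hence
$$\|o-x\|\leq r+2\epsilon,\qquad\|o-x+\lambda\nu(x)\|\geq r+\lambda-2\epsilon.$$
Squaring and subtracting gives $\ip{o-x}{\nu(x)}\geq r(1-6\epsilon/\lambda)\geq7r/8$. For $20\epsilon<s\leq3r/2$ we obtain
$$\|x+s\nu(x)-o\|^2\leq r^2+5r\epsilon+s^2-7rs/4\leq r^2+5r\epsilon-rs/4<r^2.$$
So no point of $S$ has its distance to $G$ in $(20\epsilon,3r/2]$. If $z\in S\setminus S^\circ$, then $B_r(z)$ misses $S^\circ$. Therefore $S^\circ$ is $r$-convex. If $r=\infty$, the argument applies to every finite radius at least $\lambda$ and gives $S^\circ=S$.
\end{proof}

Let $m=\lceil n/\log n\rceil$ and $\eta=n^{-1/(d+2)}\log n$. For $n$ below a constant that depends on $d,t,\alpha$, use the constant test $\alpha$. Otherwise split the data into parts of sizes $m$, $m$ and $n$.

\emph{Step 1: the test.} From the first part compute the kernel estimator with $J=d^2$ and bandwidth $h=n^{-1/(d(d+2))}\log^3n$. On each cube of mesh $1/n$ in $[-n,n)^d$, replace it by its value at the center, rounded to a multiple of $1/n$. Call the result $\tilde f$, and put
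$$T=\{z\in[-n,n)^d:|\tilde f(z)-t|\leq\eta\log n\}.$$

Let $P_m$ be the empirical measure of the second part. A cube $Q\subset[-n,n)^d$ of the grid of mesh $\eta$ is \emph{high} if $P_m(Q)\geq(t+\eta)\eta^d$, and \emph{low} if $P_m(Q)\leq(t-\eta)\eta^d$. Let $\N^*$ consist of those $g\in\N_r$ such that $G_g$ meets every high cube, $G_g$ contains no low cube, and $|P_g(T)-P_m(T)|\leq\eta$.

Censor the third part by replacing each observation outside $T$ with a symbol $*$. Let $\tilde P$ be the law with density $\tilde f$ on $T$ and its remaining mass at $*$. If this is not a probability law, do not reject. Otherwise consider the tests of the censored sample that have level $\alpha-1/n$ on $\N^*$. Apply one whose power under $\tilde P^n$ is within $1/n$ of the supremum. The pair $(\tilde f,\N^*)$ takes countably many values, so this defines a measurable test $\varphi_{n,r}$.

\emph{Step 2: the level.} Let $g\in\N_r$. A cube that misses $G_g$ has probability at most $t\eta^d$, and a cube contained in $G_g$ has probability at least $t\eta^d$. By stochastic monotonicity of the binomial law and Bernstein's inequality, the former is high, or the latter low, with probability at most $\exp(-cm\eta^{d+2})\leq\exp(-c\log^3n)$. Here $c$ depends only on $t$. There are polynomially many cubes, and Hoeffding's inequality controls $P_m(T)$. Hence $\PP_g(g\notin\N^*)\leq1/n$, and $\E_g\varphi_{n,r}\leq\alpha$.

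\emph{Step 3: the censored law is learned.} Let $f\in\F_p$. We may assume $d(d+1)/2<p\leq d^2$. The following statements hold with probability tending to one, uniformly in $f$, and they do not involve $r$. By Proposition \ref{a:kde},
$$\sup_{[-n,n)^d}|\tilde f-f|\leq\rho_n:=C\big(h^p+(\log n/(mh^d))^{1/2}\big)=o(\eta).$$
Hence $T$ lies within $C\eta\log n$ of $\partial G$, $\mu(T)\leq C\eta\log n$, and $|f-t|\geq(\eta\log n)/2$ outside $T$. The chi-square divergence of $\tilde P$ from the censored law under $f$ is at most $C\rho_n^2\mu(T)$. Moreover,
$$n\rho_n^2\mu(T)\leq Cn^{\frac{d(d+1)-2p}{d(d+2)}}(\log n)^{6p+2}+C(\log n)^{4-3d}\to0.$$
So the two laws of the whole censored sample are at total variation distance $o(1)$.

As in Step 2, we also have $|P_f(T)-P_m(T)|\leq\eta$, every cube on which $f\geq t+2\eta$ is high, and every cube on which $f\leq t-2\eta$ is low. Put $\epsilon=C_1\eta$ with $C_1$ large. Then each ball of radius $\epsilon$ inside $G$ contains a high cube, and each ball $B_\epsilon(x+\epsilon\nu(x))$ contains a low cube. Fix the first two parts of the data so that all these statements hold.

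\emph{Step 4: the power.} Let $\psi$ be any distribution-free test of $\N_r$ with $n$ observations. Define a test $\psi^*$ of the censored sample by replacing each $*$ with an independent draw from $P_f(\cdot\mid T^c)$ and then applying $\psi$. Clearly $\E_f\psi^*=\E_f\psi$.

Suppose that $r\geq\lambda$ and $g\in\N^*$. Under $g$, the completed sample has density
$$g^*=g\mathbf 1_T+af\mathbf 1_{T^c},\qquad a=P_g(T^c)/P_f(T^c)=1+O(\eta).$$
By the lower bound on $|f-t|$ outside $T$, its level set is $(G_g\cap T)\cup(G\setminus T)$. Lemma \ref{l:layer} applies to $S=G_g$. For large $n$, the set $T$ contains $S^\circ\triangle G$ and misses $S\setminus S^\circ$. So the level set of $g^*$ is $S^\circ$, and $g^*\in\N_r$. Therefore $\E_g\psi^*=\E_{g^*}\psi\leq\alpha$. If instead $r<\lambda$, then $f\in\N_r$ and $\beta_n(f,r)=\alpha$, so it is enough to consider $\psi=\psi^*\equiv\alpha$.

In both cases, $(1-1/(n\alpha))\psi^*$ is one of the tests compared in Step 1. Passing from $f$ to $\tilde P$ and back by Step 3, the conditional power of $\varphi_{n,r}$ under $f$ is at least $\E_f\psi-o(1)$. The remainder is uniform in $f$, $r$ and $\psi$. Taking the supremum over $\psi$ completes the proof.\hfill$\Box$

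\proofof{Proposition \ref{p:minimax}}
Put $h=(\log n/n)^{1/(2p+d)}$, so that $\varepsilon_n=h^{p-2}$. For the upper bound, let $f_n$ be the kernel estimator with bandwidth $h$ and $J\geq p$, and let $\tilde\kappa_n$ be the value of $\kappa$ for $\{f_n\geq t\}$. With probability tending to one, the derivatives of $f_n-f$ of order $i\leq2$ are bounded by $Ch^{p-i}$. The proof of Proposition \ref{p:geo} then applies to $f_n$, with a rolling radius bounded below.

The two contours are within Hausdorff distance $Ch^p$. At nearest points, the gradients and Hessians of the two functions differ by $O(h^{p-2})$, and hence so do the two values of $k^*$. A neck of either set has length at least $c$. Moving its ends to the other contour therefore changes the quotient in (\ref{e:federer}) by $O(h^{p-2})$. Proposition \ref{p:geo}(c), applied to each set, gives $|\tilde\kappa_n-\kappa|\leq Ch^{p-2}$.

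For the lower bound, take a smooth $f_0\in\F_p(L/2)$ with a convex level set and with $f_0(z)=t-z_d$ near the origin. Let $\chi$ be smooth, supported in $B_1(0)$, with integral zero and equal to $z_1^2$ near the origin. Choose $M\asymp h^{1-d}$ points $z^j$ on the flat part of the contour, at mutual distances greater than $2h$. For a small constant $c_0$, the densities
$$f_j=f_0+c_0h^p\chi((\cdot-z^j)/h)$$
belong to $\F_p(L)$. By (\ref{e:federer}) they have $\kappa\geq2c_0h^{p-2}$, whereas $f_0$ has $\kappa=0$. By Proposition \ref{a:prob}, the chi-square divergence of the uniform mixture of the $P_{f_j}^n$ from $P_{f_0}^n$ is at most $M^{-1}\exp(Cc_0^2\log n)$. This tends to zero for small $c_0$. So the two error probabilities of any test between them add up to $1-o(1)$, which gives the claim with $c=c_0$.\hfill$\Box$

\section{Appendix}\label{s:app}

We state the standard results used above. The first combines the rolling property of Walther (1997, Theorem 2) with the implicit function theorem.

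\begin{proposition}\label{a:contour}
There are $\lambda\in(0,1]$ and $c,C>0$ such that the following holds for all $f\in\F_p$. The set $G$ is compact, $\partial G=\{f=t\}$, and $\nu$ is $C$-Lipschitz. For $x\in\partial G$, the ball $B_\lambda(x-\lambda\nu(x))$ lies in $G$ and the ball $B_\lambda(x+\lambda\nu(x))$ misses $G$. In coordinates with origin $x$ and $\nu(x)=e_d$, the set $G$ agrees in $B_c(0)$ with $\{(u,z_d):z_d\leq\phi(u)\}$, where $\phi(0)=0$, $\nabla\phi(0)=0$, and the H\"older norm of $\phi$ of order $p$ is at most $C$. Finally,
$$c\min\{d(z,\partial G),1\}\leq|f(z)-t|\leq C\,d(z,\partial G),$$
and $\mu\{z:d(z,\partial G)\leq s\}\leq Cs$ for $s\leq1$.
\end{proposition}

The second follows from the usual bias bound and Talagrand's inequality for kernel classes; see Gin\'e and Guillou (2002).

\begin{proposition}\label{a:kde}
Let $K$ be the $d$-fold product of a smooth, compactly supported function with integral one and vanishing moments of orders $1,\dots,J$. Let $f$ be a density satisfying (A.1) with smoothness $s\leq J$. Let $f_m$ be the kernel estimator based on $m\geq2$ observations, with bandwidth $m^{-1/(d+1)}\leq h\leq1$. For each partial derivative $\partial$ of order $i$ with $0\leq i<s$, with probability at least $1-1/m$,
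$$\|\partial f_m-\partial f\|_\infty\leq Ch^{-i}\left(h^s+\sqrt{\frac{\log m}{mh^d}}\right),$$
where $C$ depends only on $d,s,L$ and $K$.
\end{proposition}

The last contains the second moment bound (Ingster and Suslina, 2003) and the bounded differences inequality (McDiarmid, 1989).

\begin{proposition}\label{a:prob}
\begin{enumerate}
\item[(a)] Let $f_\xi$ be a random density with finitely many values, each vanishing where $f$ does, and let $\bar\xi$ be an independent copy of $\xi$. The chi-square divergence $\chi^2$ of $\E P_{f_\xi}^n$ from $P_f^n$ satisfies
$$1+\chi^2\leq\E\exp\Big(n\int(f_\xi-f)(f_{\bar\xi}-f)/f\Big).$$
The total variation distance between the two laws is at most $\frac12\sqrt{\chi^2}$.
\item[(b)] Let $F$ be a function of independent variables, with mean zero, that changes by at most $c_j$ when the $j$th variable is changed. Then $\E e^F\leq\exp(\sum_jc_j^2/8)$.
\end{enumerate}
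\end{proposition}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aamari, E., Berenfeld, C. and Levrard, C. (2023). Optimal reach estimation and metric learning. \emph{Ann. Statist.} 51.

Aamari, E., Kim, J., Chazal, F., Michel, B., Rinaldo, A. and Wasserman, L. (2019). Estimating the reach of a manifold. \emph{Electron. J. Stat.} 13.

Aaron, C., Cholaquidis, A. and Fraiman, R. (2017). A generalization of the maximal-spacings in several dimensions and a convexity test. \emph{Extremes} 20.

Berenfeld, C., Harvey, J., Hoffmann, M. and Shankar, K. (2022). Estimating the reach of a manifold via its convexity defect function. \emph{Discrete Comput. Geom.} 67.

Bickel, P. J.(1982). On adaptive estimation. \emph{Ann. Statist.} 10.

Cotsakis, R. (2024). Computable bounds for the reach and $r$-convexity of subsets of $\R^d$. \emph{Discrete Comput. Geom.}

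Cuevas, A., Fraiman, R. and Pateiro-L\'opez, B. (2012). On statistical properties of sets fulfilling rolling-type conditions. \emph{Adv. in Appl. Probab.} 44.

Delicado, P., Hern\'andez, A. and Lugosi, G. (2014). Data-based decision rules about the convexity of the support of a distribution. \emph{Electron. J. Stat.} 8.

Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16.

D\"umbgen, L. and Walther, G. (2008). Multiscale inference about a density. \emph{Ann. Statist.} 36.

Federer, H. (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.} 93.

Gin\'e, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38.

Hartigan, J. A. (1975). \emph{Clustering Algorithms}. Wiley.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

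McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press.

Perkal, J. (1956). Sur les ensembles $\varepsilon$-convexes. \emph{Colloq. Math.} 4.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34.

Rodr\'iguez-Casal, A. and Saavedra-Nieves, P. (2014). A fully data-driven method for estimating density level sets. arXiv:1411.7687.

Rodr\'iguez-Casal, A. and Saavedra-Nieves, P. (2019). Minimax Hausdorff estimation of density level sets. arXiv:1905.02897.

Walther, G. (1997). Granulometric smoothing. \emph{Ann. Statist.} 25.
\par\endgroup

\end{document}
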